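\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}

\title{Split Conformal Prediction under Unknown Dependent Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contaminated calibration data can make conformal prediction sets far too large. If observations are contaminated independently, this cannot be repaired without information about the contamination. We show that it can be repaired when the contamination is serially dependent. Let the contamination be driven by an unobserved stationary reversible Markov chain on an arbitrary state space. When contamination makes scores stochastically larger, we construct prediction sets, from the sequence of calibration scores alone, which have finite sample coverage on clean test points for every such chain. No mixing, rank or separation condition is needed. The over-coverage tends to zero if the chain is ergodic, has an injective transition operator, and comes arbitrarily close to the clean distribution. The same procedure attains the minimax rates of over-coverage, which are $(\log n/n)^{1/(4m-2)}$ for $m$ states and $(\log n)^{-2}$ for general state spaces. For arbitrary outliers, a variant using only an upper bound on their proportion raises the breakdown point from the miscoverage level $\alpha$ to $1/2$, with a sharp constant. Reversibility cannot be dropped.
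\end{abstract}

\section{Introduction}

Split conformal prediction \cite{vgs} turns a fitted model and an exchangeable calibration sample into prediction sets with coverage $1-\alpha$. Clarkson, Xu, Cucuringu, Swan and Reinert \cite{clarkson} ask what happens when a fraction $\varepsilon$ of the calibration sample is contaminated, in the sense of Huber \cite{huber}, while the test point is clean. They show that the sets over-cover when contaminated scores are stochastically larger than clean ones, and they give a method, CRCP, which removes the over-coverage. They also point out three restrictions. The noise must be known, the labels must be discrete, and the observations must be independent. For the last restriction they suggest looking for a re-weighting of the data.

Under independence the first restriction is unavoidable. A contaminated sample is then also a clean sample from the mixture, so a valid method which knows nothing about the noise has to cover the mixture. However, contamination need not be independent. A sensor stays faulty for a while, and a careless annotator labels many consecutive items. We show that such dependence, even if it is weak, allows all three restrictions to be removed together.

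It is known that dependence can make mixture components identifiable \cite{amr,gcr,ahl}. The difficulty is to keep the finite sample guarantee. Estimates of a hidden Markov model become unreliable near independence \cite{agn1}, their error bounds involve the number of states and the mixing time, and the user knows none of these. We therefore do not fit a model. We weight each calibration point by a function of its past multiplied by the \emph{same} function of its future. These weights can be negative, but for a reversible chain their conditional mean given the hidden state is a square. Two martingale arguments, one in each direction of time, then control the weighted coverage without any assumption on mixing. We call the resulting method \emph{Reflection Conformal Prediction} (RefCP).

Our results are the following; the first three assume stochastic dominance.
\begin{itemize}[noitemsep,topsep=3pt,leftmargin=*]
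\item RefCP has finite sample coverage on clean test points for every stationary reversible contamination process (Theorem \ref{thm:valid}, Corollary \ref{cor:marginal}). It applies to any score and any label space. It uses no noise model, noise level, clean sample or repeated labels.
\item Its coverage tends to $1-\alpha$ for a large class of such processes (Theorem \ref{thm:exact}). In the two-component model of \cite{clarkson}, the only ergodic Markov pattern of contamination which is excluded is the independent one.
\item Its over-coverage has the minimax rate for every number of hidden states, finite or infinite, without this number being known (Theorem \ref{thm:rates}). A method which is also valid for irreversible chains cannot remove the over-coverage, even for two states (Proposition \ref{prop:irrev}).
\item Without stochastic dominance, a variant is valid given an upper bound on the proportion of outliers, and tolerates any proportion below $1/2$. We find the sharp worst-case factor by which its miscoverage falls short of $\alpha$ (Theorem \ref{thm:huber}).
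\end{itemize}

Section \ref{sec:model} sets up the model. Section \ref{sec:refcp} defines RefCP and proves coverage, Section \ref{sec:over} bounds its over-coverage, and Section \ref{sec:huber} treats arbitrary outliers. Section \ref{sec:disc} compares the results with earlier work and records the sources of the techniques. The longer proofs are in the Appendix.

\section{Split Conformal Prediction under Dependent Contamination}\label{sec:model}

Fix a score function $S:\mathcal X\times\mathcal Y\to\R$, with small values indicating a good fit, and put $c=1-\alpha\in(0,1)$. The calibration scores are $S_i=S(X_i,Y_i)$, $1\le i\le n$, with order statistics $S_{(i)}$. A threshold $q$ computed from them gives the set $\widehat C_n(x)=\{y:S(x,y)\le q\}$. Standard split conformal prediction takes $q=S_{(\lceil c(n+1)\rceil)}$.

The test point is clean and independent of the calibration data. We write $F$ for the cumulative distribution function (cdf) of its score. The coverage conditional on the calibration data is thus $F(q)$, and the marginal coverage is $\E F(q)$.

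The contamination is governed by an unobserved \emph{environment} $(H_i)_{i\in\mathbb Z}$. This is a stationary Markov chain on a standard Borel space, with kernel $P$ and invariant law $\mu$. We assume that
\begin{equation}\label{model}
\text{given the environment, the scores are independent and $S_i$ has cdf $F_{H_i}$.}
\end{equation}
Equivalently, $S_i=F_{H_i}^{-1}(U_i)$ with i.i.d.\ uniform variables $U_i$ independent of the environment. Except in Proposition \ref{prop:irrev}, the chain is \emph{reversible}: the measure $\mu(dh)P(h,dh')$ is symmetric. Then $P$ is a self-adjoint contraction on $L^2(\mu)$, and the law of $(H_i,S_i)_i$ is invariant under time reversal. The state space, $P$, $\mu$, the $F_h$ and $F$ are all unknown. The set of clean states is $\cC=\{h:F_h=F\}$.

In Sections \ref{sec:refcp} and \ref{sec:over} we use the stochastic dominance condition of \cite[Section 3.3]{clarkson} in each state:
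\begin{equation}\label{dom}
F_h(t)\le F(t)\qquad\text{for all $t$ and all $h$.}
\end{equation}

\begin{example}[Two Components]\label{ex:two}
Let state 1 be clean and let state 2 have probability $\varepsilon$. Each score has cdf $(1-\varepsilon)F+\varepsilon F_2$. Every stationary two-state chain is reversible, and its second eigenvalue is the correlation between consecutive contamination indicators. The model of \cite{clarkson} is the case of correlation zero. In all other cases $P$ is injective.
\end{example}

\begin{example}[Annotators and Drifting Noise]
Suppose that annotator $h$ labels the next item with probability $\rho(h)\in(0,\bar\rho]$, where $\bar\rho<1$, and is otherwise replaced by a draw from a population $\nu$. The identities of the annotators are not recorded. This chain is reversible with $\mu(dh)\propto\nu(dh)/(1-\rho(h))$, and $P$ is injective because $\langle f,Pf\rangle\ge\int\rho f^2d\mu$. Another example is a noise level which follows a reversible diffusion. Here $P=e^{L}$ with $L$ self-adjoint, which is again injective.
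\end{example}

\begin{example}[Dominance]
In classification, let each state corrupt the label through its own confusion matrix. Suppose, as in \cite[Section 3.4]{clarkson}, that $\P(S(X,y')\le t\mid Y=y)\le\P(S(X,y)\le t\mid Y=y)$ for all $y,y',t$. Averaging over $y'$ and $y$ gives \eqref{dom}, whatever the matrices are. In regression, including functional regression, let $Y=f(X)+E$ with $E$ centred Gaussian, and let $S(x,y)=\|y-f(x)\|$. If each state adds an independent error of arbitrary law, then \eqref{dom} follows from Anderson's inequality \cite{anderson}.
\end{example}

For square matrices, not necessarily symmetric, $\|A\|$ is the Frobenius norm, $\lambda(A)=\max_{\|\phi\|_2=1}\phi^\top A\phi$, and $A\preceq A'$ means $\lambda(A-A')\le0$. Note that $|\lambda(A)-\lambda(A')|\le\|A-A'\|$.

\section{Reflection Conformal Prediction}\label{sec:refcp}

\subsection{Reflection Weights}

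Fix a Borel set $B\subseteq\R$. Let $J_i=\one\{S_i\in B\}$ and $\theta(h)=\P(J_0=1\mid H_0=h)$. When $B=(-\infty,t]$ we write $t$ in place of $B$, and then $\theta(h)=F_h(t)$.

For a window length $1\le k<n/2$, let $\xi_i^+$ and $\xi_i^-$ be the standard basis vectors of $\R^{\{0,1\}^k}$ indexed by the words $(J_{i+1},\dots,J_{i+k})$ and $(J_{i-1},\dots,J_{i-k})$. Both words are read outwards from $i$. Define
\[
\widehat W_k^j(B)=\frac1n\sum_{i=k+1}^{n-k}\one\{J_i=j\}\,\xi_i^-(\xi_i^+)^\top\quad(j=0,1),\qquad
\widehat M_k(B)=(1-c)\widehat W_k^1(B)-c\,\widehat W_k^0(B).
\]
For a function $\phi$ on $\{0,1\}^k$, regarded as a vector,
\[
\phi^\top\widehat M_k(B)\phi=\frac1n\sum_{i=k+1}^{n-k}\phi(J_{i-1},\dots,J_{i-k})\,\phi(J_{i+1},\dots,J_{i+k})\,(J_i-c).
\]
This compares a weighted empirical coverage with $c$.

Let $a(h)=\E[\xi_0^+\mid H_0=h]$, a probability vector. By reversibility, $\E[\xi_0^-\mid H_0]=a(H_0)$ as well. For a measure $\nu$ on the state space put
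\[
W_k^1(B;\nu)=\int\theta\,aa^\top d\nu,\qquad W_k^0(B;\nu)=\int(1-\theta)\,aa^\top d\nu,\qquad M_k(B;\nu)=\int(\theta-c)\,aa^\top d\nu .
\]
Since $\xi_i^-$, $J_i$ and $\xi_i^+$ are independent given $H_i$, each summand of $\widehat W_k^j(B)$ has mean $W_k^j(B;\mu)$. Without mixing, $\widehat W_k^j(B)$ need not be close to this mean. The next lemma shows that it is always close to the matrix obtained by replacing $\mu$ with the unobserved occupation measure $\hat\mu_k=n^{-1}\sum_{i=k+1}^{n-k}\delta_{H_i}$.

\begin{lemma}\label{lem:reflect}
For every reversible environment, every $B$, every $1\le k<n/2$ and every $\ell>0$, with probability at least $1-8(k+1)e^{-\ell}$,
\[
\|\widehat W_k^j(B)-W_k^j(B;\hat\mu_k)\|\le\sqrt{32(k+1)\ell/n}\qquad\text{for }j=0,1.
\]
On this event the same bound holds for $\|\widehat M_k(B)-M_k(B;\hat\mu_k)\|$.
\end{lemma}

\begin{proof}
We use Pinelis' inequality \cite[Theorem 3.5]{pinelis}: a sum of $N$ martingale differences in a Hilbert space, each of norm at most $b$, has norm at least $x$ with probability at most $2\exp(-x^2/(2Nb^2))$.

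Fix $j$ and write $g_i=\one\{J_i=j\}$, $\bar g_i=\E[g_i\mid H_i]$ and $a_i=a(H_i)$. Then
\[
g_i\,\xi_i^-(\xi_i^+)^\top-\bar g_i\,a_ia_i^\top
=\underbrace{\xi_i^-(g_i\xi_i^+-\bar g_ia_i)^\top}_{D_i^+}+\underbrace{\bar g_i(\xi_i^--a_i)a_i^\top}_{D_i^-},
\]
and both terms have norm at most 2.

Let $\mathcal F_i$ be generated by $(H_l)_{l\le i}$ and $(S_l)_{l<i}$. The vector $\xi_i^-$ is $\mathcal F_i$-measurable, and $\E[g_i\xi_i^+\mid\mathcal F_i]=\bar g_ia_i$ by the Markov property. Hence $\E[D_i^+\mid\mathcal F_i]=0$. Also, $D_i^+$ is $\mathcal F_{i+k+1}$-measurable.

Let $\mathcal G_i$ be generated by $(H_l,S_l)_{l\ge i}$. Time reversal and the Markov property give $\E[\xi_i^-\mid\mathcal G_i]=a_i$. Hence $\E[D_i^-\mid\mathcal G_i]=0$. Also, $D_i^-$ is $\mathcal G_{i-k-1}$-measurable.

Thus, along each residue class of $i$ modulo $k+1$, the $D_i^+$ are martingale differences forwards in time and the $D_i^-$ are martingale differences backwards in time. Each class has at most $n/(k+1)$ elements in $\{k+1,\dots,n-k\}$. Each of these $2(k+1)$ sums therefore has norm at most $\sqrt{8n\ell/(k+1)}$, except with probability $2e^{-\ell}$. Add the sums, divide by $n$, and take a union bound which also covers both values of $j$.
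\end{proof}

\subsection{Coverage}

Given $\delta\in(0,1)$, set
\begin{equation}\label{rk}
r_k=\sqrt{\frac{32(k+1)}{n}\log\frac{8k(k+1)^2}{\delta}} .
\end{equation}
Call $B$ \emph{certified} if $\lambda(\widehat M_k(B))>r_k$ for some $1\le k<n/2$. The RefCP threshold is
\begin{equation}\label{qhat}
\hat q=\inf\{t:\text{ every }t'\ge t\text{ is certified}\},\qquad\inf\emptyset=+\infty .
\end{equation}
Certification can change only at the calibration scores, and $\widehat M_k$ has at most $n$ non-zero entries. So $\hat q$ can be computed in time polynomial in $n$.

\begin{theorem}\label{thm:valid}
For every $n$, every $F$, and every reversible environment satisfying \eqref{dom},
\[
\P\big(F(\hat q)\ge1-\alpha\big)\ge1-\delta .
\]
\end{theorem}

\begin{proof}
Let $q_*=\inf\{t:F(t)\ge c\}$ and $B_*=(-\infty,q_*)$. If $F(\hat q)<c$, then $\hat q<q_*$. Every $t>\hat q$ is certified, and for $t<q_*$ close to $q_*$ the sets $(-\infty,t]$ and $B_*$ give the same indicators $J_1,\dots,J_n$. So $B_*$ is certified.

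For the non-random set $B_*$, condition \eqref{dom} gives $\theta\le F(q_*-)\le c$. Hence $M_k(B_*;\hat\mu_k)\preceq0$ for every path of the environment. By Lemma \ref{lem:reflect}, $\lambda(\widehat M_k(B_*))>r_k$ has probability at most $\delta/(k(k+1))$. These probabilities sum to at most $\delta$.
\end{proof}

Theorem \ref{thm:valid} is a training-conditional guarantee in the sense of \cite{vovk12}. A small change gives the usual marginal guarantee. Put
\[
i_n=\lceil c(n+1)\rceil+1,\qquad\delta=\frac1{2(n+1)},\qquad c_n=\frac{i_n}{n}+\sqrt{\frac{\log(1/\delta)}{2n}} .
\]
Let $\hat q^{\rm mar}$ be the minimum of $S_{(i_n)}$ and the threshold \eqref{qhat} computed with $c_n$ in place of $c$. The former is read as $+\infty$ if $i_n>n$, and the latter as $+\infty$ if $c_n\ge1$. This threshold never exceeds the standard one by more than one rank.

\begin{corollary}\label{cor:marginal}
Under the assumptions of Theorem \ref{thm:valid}, the set with threshold $\hat q^{\rm mar}$ satisfies
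$\P(Y_{n+1}\in\widehat C_n(X_{n+1}))\ge1-\alpha$.
If there is no contamination and $F$ is continuous, this probability is at most $1-\alpha+2/(n+1)$.
\end{corollary}

\begin{proof}
Both claims are immediate if $i_n>n$. Otherwise, \eqref{dom} gives $F(S_i)\ge F_{H_i}(S_i)\ge U_i$, so $F(S_{(i_n)})\ge U_{(i_n)}$. Hoeffding's inequality gives $\P(U_{(i_n)}>c_n)\le\delta$. With Theorem \ref{thm:valid} at level $c_n$, we obtain $F(\hat q^{\rm mar})\ge U_{(i_n)}$ outside an event of probability at most $2\delta$. Hence $\E F(\hat q^{\rm mar})\ge(i_n-1)/(n+1)\ge c$. For clean continuous scores, $\E F(\hat q^{\rm mar})\le\E U_{(i_n)}=i_n/(n+1)$.
\end{proof}

\section{Over-Coverage}\label{sec:over}

In all asymptotic statements from now on, $F$ is continuous and $n^{-2}\le\delta\le n^{-1}$. We write
\[
\tau_n=\sqrt{\log n/n},
\]
so that $r_k\le Ck\tau_n$ for an absolute constant $C$. The upper bounds below use no other property of $r_k$. They therefore also hold for $\hat q^{\rm mar}$, since replacing $c$ by $c_n$ changes $\widehat M_k$ by $O(\tau_n)$.

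\subsection{Asymptotically Exact Coverage}

For $\phi$ on $\{0,1\}^k$ let $u_\phi(h)=\phi^\top a(h)=\E[\phi(J_1,\dots,J_k)\mid H_0=h]$. Then $\phi^\top M_k(B;\nu)\phi=\int(\theta-c)u_\phi^2\,d\nu$. So RefCP in effect gives state $h$ the weight $u_\phi(h)^2$, and we need to know which weights are available.

Let $\cU(k,b)$ be the set of all $u_\phi$ with $\phi:\{0,1\}^k\to[-b,b]$. Since $\|\phi\|_2^2\le2^kb^2$,
\begin{equation}\label{rayleigh}
\lambda(M_k(B;\nu))\ge2^{-k}b^{-2}\int(\theta-c)u^2\,d\nu\qquad\text{for }u\in\cU(k,b),
\end{equation}
whenever the integral is non-negative. The sets $\cU(k,b)$ increase with $k$ and $b$, and $1\in\cU(0,1)$. The functions $\phi(j_2,\dots,j_{k+1})$ and $(j_1-x)\phi(j_2,\dots,j_{k+1})$ show that
\begin{equation}\label{rules}
u\in\cU(k,b),\ x\in[0,1]\quad\Longrightarrow\quad Pu,\ P\big((\theta-x)u\big)\in\cU(k+1,b).
\end{equation}

\begin{lemma}\label{lem:weights}
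Let $V$ be the closure in $L^2(\mu)$ of the linear space $\bigcup_{k,b}\cU(k,b)$, and let $0<\rho<1$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $P$ is injective on $L^2(\mu)$, then $V$ contains every bounded Borel function of $\theta$.
\item Suppose that $\|Pf\|\ge\rho\|f\|$ for all $f$ and that there are at most $m$ states. Then every product of at most $m$ factors $\theta-x_l$, with $x_l\in[0,1]$, lies in $\cU(m^2,(2/\rho)^{m^2})$.
\item Suppose that $\|Pf\|\ge\rho\|f\|$ for all $f$. There is an integer $K=K(\rho)$ such that, for all $d\ge1$ and $0\le j\le d$, the function $\theta^j$ is within $L^2$ distance $e^{-7d}$ of $\cU(Kd,2^{Kd})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{rules}, $PV\subseteq V$ and $P(\theta V)\subseteq V$. As $P$ is self-adjoint, $PV^\perp\subseteq V^\perp$. For $v\in V$ write $\theta v=v_1+v_2$ with $v_1\in V$ and $v_2\in V^\perp$. Then $Pv_2=P(\theta v)-Pv_1$ lies in $V\cap V^\perp$, so $v_2=0$. Thus $\theta V\subseteq V$, and $V$ contains all polynomials in $\theta$. Polynomials are dense in $L^2$ of any probability measure on $[0,1]$.

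(b) Let $\lambda_l$ be the eigenvalues of $P$, and define $R$ by $zR(z)=1-\prod_l(1-z/\lambda_l)$. Then $R(P)P=I$. The polynomial $R$ has degree less than $m$, and its coefficients have absolute sum at most $(2/\rho)^m$. By \eqref{rules}, multiplication by $\theta-x$ maps $\cU(k,b)$ into $\cU(k+m,(2/\rho)^mb)$. Iterate this.

(c) Put $Q=I-P^2$ and $s=\sqrt{1-\rho^2}$. Then $\|Q\|_{\rm op}\le s^2$ and $\sum_{l\ge0}Q^lP^2=I$. Writing $\Theta$ for multiplication by $\theta$, we have
\[
\theta^j=\sum_{l_1,\dots,l_j\ge0}(Q^{l_1}P^2\Theta)\cdots(Q^{l_j}P^2\Theta)\,1 .
\]
The terms with $l_1+\dots+l_j>L$ have total norm at most $s^L(1-s)^{-d}$. This is at most $e^{-7d}$ for $L=K_1d$ with a suitable integer $K_1(\rho)$. There are $\binom{L+j}{j}\le2^{L+d}$ other terms, and each lies in $\cU(2L+2d,2^L)$ by \eqref{rules}. Take $K=2K_1+2$.
\end{proof}

We also need uniformity in the threshold. Changing one $J_i$ affects at most $2k+1$ summands, so
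\begin{equation}\label{bracket}
\|\widehat W_k^j(B)-\widehat W_k^j(B')\|\le\frac{2(2k+1)}n\,\#\{i\le n:S_i\in B\triangle B'\}.
\end{equation}
In the same way, $\|W_k^j(B;\mu)-W_k^j(B';\mu)\|\le2(2k+1)\P(S_0\in B\triangle B')$. Let $\tilde F$ be the cdf of $S_0$, and let $\cT_G=\{-\infty\}\cup\{\tilde F^{-1}(l/G):1\le l<G\}$. Each of the open intervals into which $\cT_G$ cuts $\R$ contains $S_0$ with probability at most $1/G$.

\begin{lemma}\label{lem:limit}
Let the environment be ergodic and let $t_0\in\R$. Almost surely the following holds. For any numbers $t_n\ge t_0$, given for infinitely many $n$, there are a subsequence and an interval $B\supseteq(-\infty,t_0]$ such that $\widehat W_k^j(t_n)\to W_k^j(B;\mu)$ along the subsequence, for all $j$ and $k$.
\end{lemma}

\begin{proof}
The process $(H_i,U_i)$ is ergodic, being the product of an ergodic and an i.i.d.\ process. Apply the ergodic theorem to $\widehat W_k^j(s)$ for $s\in\cT_G$, and to the number of scores in each interval between grid points. With \eqref{bracket} and its analogue for $\mu$, this gives
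$\limsup_n\sup_t\|\widehat W_k^j(t)-W_k^j(t;\mu)\|\le4(2k+1)/G$
almost surely. As $G$ is arbitrary, the convergence is uniform in $t$. Now choose a monotone subsequence of $(t_n)$. Along it, the indicators of $(-\infty,t_n]$ converge pointwise to the indicator of an interval $B$, and so $W_k^j(t_n;\mu)\to W_k^j(B;\mu)$.
\end{proof}

\begin{theorem}\label{thm:exact}
Let the environment be reversible and ergodic, with $P$ injective. Assume \eqref{dom}, and that $\operatorname{ess\,sup}_hF_h(t)=F(t)$ for all $t$. Then $F(\hat q)\to1-\alpha$ in probability, and $\E F(\hat q^{\rm mar})\to1-\alpha$.
\end{theorem}

\begin{proof}
Fix $t_0$ with $F(t_0)>c$, and work on the event of Lemma \ref{lem:limit}. Suppose that $\hat q>t_0$ for infinitely many $n$. For these $n$ some $t_n\ge t_0$ is not certified. Since $r_k\to0$ for fixed $k$, the lemma gives an interval $B\supseteq(-\infty,t_0]$ with $M_k(B;\mu)\preceq0$ for all $k$. Thus $\int(\theta-c)u^2d\mu\le0$ for all $u\in V$.

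By Lemma \ref{lem:weights}(a) we may take $u=\one\{\theta>c\}$. Hence $F_h(t_0)\le\theta(h)\le c$ almost everywhere, a contradiction. So almost surely $\hat q\le t_0$ eventually. By continuity of $F$, $\limsup F(\hat q)\le c$ almost surely, and the same holds for $\hat q^{\rm mar}$. Theorem \ref{thm:valid} and Corollary \ref{cor:marginal} give the matching lower bounds.
\end{proof}

\begin{remark}
The condition on the essential supremum holds if $\mu(\cC)>0$, however large the contaminated proportion is. It can also hold when no observation is ever clean, for instance when a diffusing noise level comes arbitrarily close to zero.
\end{remark}

\subsection{Optimal Rates}

Let $0<\varepsilon\le1/2$, $0\le\rho\le\bar\rho<1$ and $m\in\{2,3,\dots,\infty\}$. Let $\cM_m$ be the class of reversible models with at most $m$ states which satisfy \eqref{dom}, have continuous $F$, and have
\[
\mu(\cC)\ge1-\varepsilon,\qquad\rho\|f\|\le\|Pf\|\le\bar\rho\|f\|\quad\text{whenever }\textstyle\int f\,d\mu=0 .
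\]
For $m=\infty$ the state space is arbitrary. Define
\begin{equation}\label{rates}
R_n=\begin{cases}
\tau_n+\min\big\{\varepsilon,\ (\varepsilon^2\tau_n/\rho^2)^{1/3}\big\},&m=2,\\[2pt]
\tau_n^{1/(2m-1)},&3\le m<\infty,\\[2pt]
(\log n)^{-2},&m=\infty .
\end{cases}
\end{equation}
The parameters $\alpha$ and $\bar\rho$ are fixed. For $m=2$, the parameters $\varepsilon$ and $\rho$ may vary with $n$, and the minimum is $\varepsilon$ if $\rho=0$. For $m\ge3$ they are fixed and $\rho>0$.

\begin{theorem}\label{thm:rates}
There is a constant $C$, depending only on $m$ and the fixed parameters, such that:
\begin{enumerate}[label=(\alph*),noitemsep]
\item RefCP satisfies $\sup_{\cM_m}\P\big(F(\hat q)>1-\alpha+CR_n\big)\to0$.
\item Let $n$ be large, and let $q'$ be any threshold, possibly randomised, such that $\P(F(q')\ge1-\alpha)\ge1-1/n$ throughout $\cM_m$. Then $\P\big(F(q')\ge1-\alpha+R_n/C\big)\ge1/2$ for some model in $\cM_m$.
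\end{enumerate}
Moreover, for each fixed model in $\cM_m$ with $m<\infty$ and $\rho>0$, we have $F(\hat q)=1-\alpha+O_{\P}(\tau_n)$.
\end{theorem}

The proof is in the Appendix.

\begin{remark}
The threshold in (b) may use $m$, $\varepsilon$, $\rho$ and $\bar\rho$, and needs to be valid only on $\cM_m$. RefCP uses none of them and is valid for all reversible environments satisfying \eqref{dom}. This costs only a constant factor.

For $m=2$ and $\rho=0$ the rate is $\tau_n+\varepsilon$. So the over-coverage of order $\varepsilon$ found in \cite{clarkson} is unavoidable when the contamination is unknown and independent. For fixed $\varepsilon$, the minimax over-coverage tends to zero if and only if $\rho\,(n/\log n)^{1/4}\to\infty$. Thus a vanishing correlation is enough, and the bursts need not be long enough to be located.
\end{remark}

\subsection{The Role of Reversibility}

A method which is valid for every stationary environment must over-cover even in Example \ref{ex:two}. The proof is in the Appendix.

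\begin{proposition}\label{prop:irrev}
Suppose that $\P(F(q')\ge1-\alpha)\ge1-\delta$ for all stationary Markov environments satisfying \eqref{dom}, reversible or not. Consider Example \ref{ex:two} with $F_2\le F$, $\varepsilon\in(0,1)$ and correlation $\rho\in(0,1)$. Then, for every $n$, with probability at least $1-\delta$,
\[
F(q')\ge1-\alpha+\varepsilon(1-\varepsilon)(1-\rho)^2\big(F(q')-F_2(q')\big).
\]
\end{proposition}

\section{Arbitrary Outliers}\label{sec:huber}

We now drop \eqref{dom}, so that contamination may also cause under-coverage. The user supplies a bound $\bar\varepsilon<1$ on the proportion of outliers. Call a threshold $q'$ \emph{$\bar\varepsilon$-valid} if, for every $F$ and every reversible environment,
\begin{equation}\label{budget}
\P\big(F(q')<1-\alpha\ \text{ and }\ \#\{i\le n:H_i\notin\cC\}\le\bar\varepsilon n\big)\le\delta .
\end{equation}
Under independent contamination at a rate $\varepsilon>\alpha$, every such threshold breaks down. Indeed, the data are also a clean sample from $\tilde F$. If all outliers exceed $t$, then $\tilde F(t)\le1-\varepsilon<1-\alpha$, and so $q'>t$ with probability at least $1-\delta$, however large $t$ is.

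To use dependence, we ask whether the matrices $\widehat W_k^j$ leave room for a large clean component which is under-covered. Call $B$ \emph{doubtful} if, for every $1\le k<n/2$, there are $x\in[0,c]$ and a symmetric positive semi-definite matrix $\Gamma$ with
\begin{equation}\label{sdp}
\one^\top\Gamma\one\ge1-\bar\varepsilon-\frac{2k}n,\qquad x\Gamma\preceq\widehat W_k^1(B)+r_kI,\qquad(1-x)\Gamma\preceq\widehat W_k^0(B)+r_kI .
\end{equation}
Here $\one$ is the vector of ones. Set $\hat q^{\rm rob}=\inf\{t:\text{no }t'\ge t\text{ is doubtful}\}$.

\begin{theorem}\label{thm:huber}
Let $0<\varepsilon<\bar\varepsilon$ with $\varepsilon+\bar\varepsilon<1$, and put
\[
\gamma=\Big(\sqrt{(1-\varepsilon)(1-\bar\varepsilon)}-\sqrt{\varepsilon\bar\varepsilon}\Big)^2>0 .
\]
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item The threshold $\hat q^{\rm rob}$ is $\bar\varepsilon$-valid for every $n$.
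\item Let the environment be reversible and ergodic, with $P$ injective and $\mu(\cC)=1-\varepsilon$. Then, whatever the outlier distributions are, $\limsup_nF(\hat q^{\rm rob})\le1-\gamma\alpha$ almost surely.
\item Suppose also that $\alpha\le\gamma$, and that all outliers exceed some $t_1$ with $F(t_1)>1-\gamma\alpha$. Then
\[
F(\hat q^{\rm rob})\to1-\alpha\,\frac{1-\bar\varepsilon}{1-\varepsilon}\qquad\text{in probability.}
\]
Every $\bar\varepsilon$-valid threshold has coverage at least this limit minus $o_{\P}(1)$.
\item The constant $\gamma$ is sharp. For every $\gamma'>\gamma$ and all sufficiently small $\alpha$, there is a two-state model as in (b) in which every $\bar\varepsilon$-valid threshold satisfies $\P(F(q')\ge1-\gamma'\alpha)\to1$.
\end{enumerate}
\end{theorem}

With $\bar\varepsilon=1/2$, part (b) bounds the threshold by a quantile of the clean scores for every $\varepsilon<1/2$. Part (c) says that for gross outliers only the unused part $\bar\varepsilon-\varepsilon$ of the bound has a cost.

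\begin{proof}
(a) As in Theorem \ref{thm:valid}, $F(\hat q^{\rm rob})<c$ implies that $B_*$ is not doubtful. By Lemma \ref{lem:reflect}, with probability at least $1-\delta$ we have $W_k^j(B_*;\hat\mu_k)\preceq\widehat W_k^j(B_*)+r_kI$ for all $j$ and $k$. If this holds and there are at most $\bar\varepsilon n$ outliers, then $x=F(q_*-)$ and $\Gamma=\int_\cC aa^\top d\hat\mu_k$ satisfy \eqref{sdp}. So $B_*$ is doubtful.

(b) Fix $t_0$, work on the event of Lemma \ref{lem:limit}, and suppose that $\hat q^{\rm rob}>t_0$ infinitely often. For these $n$ some $t_n\ge t_0$ is doubtful. Let $B$ be the interval from the lemma, and let $f\ge F(t_0)$ be its probability under $F$.

Adding the last two inequalities in \eqref{sdp} shows that $\Gamma$ stays bounded for fixed $k$. Passing to a limit in $n$, we find $x_k\in[0,c]$ and $\Gamma_k\succeq0$ with
\[
\one^\top\Gamma_k\one\ge1-\bar\varepsilon,\qquad x_k\Gamma_k\preceq W_k^1(B;\mu),\qquad(1-x_k)\Gamma_k\preceq W_k^0(B;\mu).
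\]
Put $L_k(\phi)=\one^\top\Gamma_k\phi/(\one^\top\Gamma_k\one)^{1/2}$. By the Cauchy--Schwarz inequality, $L_k(\phi)^2\le\phi^\top\Gamma_k\phi\le\|u_\phi\|^2$. Hence $L_k(\phi)=\langle w_k,u_\phi\rangle$ for some $w_k$ in the unit ball of $L^2(\mu)$. Along a subsequence, $x_k\to x\in[0,c]$ and $w_k\to w$ weakly. Then $\|w\|\le1$ and, for all $u\in V$,
\begin{equation}\label{weak}
\langle w,1\rangle\ge\sqrt{1-\bar\varepsilon},\qquad x\langle w,u\rangle^2\le\int\theta u^2d\mu,\qquad(1-x)\langle w,u\rangle^2\le\int(1-\theta)u^2d\mu .
\end{equation}

Let $A=\{\theta\ge f\}$, which contains $\cC$. Define angles in $[0,\pi/2)$ by $\sin^2\beta=\varepsilon$, $\sin^2\bar\beta=\bar\varepsilon$ and $\cos^2\beta_0=\mu(A)$. Then $\beta_0\le\beta$, $\beta+\bar\beta<\pi/2$ and $\gamma=\cos^2(\beta+\bar\beta)$. Write $\langle w,\one_A\rangle=\cos\beta_0\cos\omega$ with $\omega\in[0,\pi]$. Bessel's inequality gives $|\langle w,\one_{A^c}\rangle|\le\sin\beta_0\sin\omega$. Therefore $\cos\bar\beta\le\langle w,1\rangle\le\cos(\omega-\beta_0)$, and so $\omega\le\beta+\bar\beta$.

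By Lemma \ref{lem:weights}(a) we may take $u=\one_A$ in the last inequality of \eqref{weak}. This gives
\begin{equation}\label{angle}
1-F(t_0)\ge1-f\ge(1-x)\cos^2\omega\ge(1-x)\gamma\ge\alpha\gamma .
\end{equation}
So if $F(t_0)>1-\alpha\gamma$, then $\hat q^{\rm rob}\le t_0$ eventually. Continuity of $F$ gives (b).

(c) Put $s_*=(1-\bar\varepsilon)/(1-\varepsilon)<1$, and repeat the argument with $1-F(t_0)<\alpha s_*$. By \eqref{angle}, $f<F(t_1)$. Hence $B\subseteq(-\infty,t_1]$, so $\theta=0$ outside $\cC$ and $A=\cC$. If $x=0$, then \eqref{angle} gives $\gamma<\alpha$, a contradiction. If $x>0$, then $u=\one_{A^c}$ in the middle inequality of \eqref{weak} gives $\langle w,\one_{A^c}\rangle=0$. Then $\cos^2\omega\ge s_*$, and \eqref{angle} gives $1-F(t_0)\ge\alpha s_*$, again a contradiction. Thus $\limsup F(\hat q^{\rm rob})\le1-\alpha s_*$ almost surely.

Conversely, take $s\in(s_*,1)$ and write $F=sF'+(1-s)F''$, with cdfs $F'=(F-1+s)_+/s$ and $F''=\min\{F/(1-s),1\}$. Attach i.i.d.\ Bernoulli$(s)$ marks to the environment, and let the states of $\cC$ emit $F'$ when marked and $F''$ otherwise. The new environment is reversible and ergodic, and the law of the scores is unchanged. Regard $F'$ as the clean cdf. The clean states then have mass at least $s(1-\varepsilon)>1-\bar\varepsilon$. By \eqref{budget} and the ergodic theorem, any $\bar\varepsilon$-valid $q'$ satisfies $F'(q')\ge1-\alpha$ with probability tending to one. This means $F(q')\ge1-s\alpha$. Let $s\downarrow s_*$.

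Part (d) is proved in the Appendix.
\end{proof}

\section{Discussion}\label{sec:disc}

The closest work is \cite{clarkson}, from which we take the clean-test objective and the dominance conditions. CRCP, and the corrections in \cite{sesia,penso,bortolotti}, require a confusion matrix which is known or estimated from further information. The regression method of \cite{cohen} requires a noise kernel. Einbinder et al.\ \cite{einbinder} give conditions under which uncorrected sets are conservative. Other approaches remove suspicious points using a labelling budget \cite{bashari} or a trimming rule \cite{wang}. RefCP instead uses the order in which the scores were collected.

For arbitrary outliers, Barber et al.\ \cite{barber} show that the level $\alpha(1-\varepsilon)$ restores clean coverage. Zhang, Zhang and He \cite{zhang} prove that this correction is sharp for split conformal prediction, and that its interval length breaks down at $\varepsilon=\alpha$. Theorem \ref{thm:huber} shows that under dependence this breakdown can be avoided. Work on conformal prediction for time series, such as \cite{oliveira,zhai}, bounds the loss of coverage caused by dependence. It does not aim to recover a clean distribution.

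The identifiability of finite hidden Markov models with nonparametric emissions is due to \cite{gcr,ahl}, building on \cite{amr}. Abraham, Gassiat and Naulet \cite{agn1,agn2} determine the estimation rates for two states near independence. The quantity $n\varepsilon^2\rho^4d^6$ in our two-state lower bound, where $d$ is the separation of the components, is the one they identified. Rates for Gaussian emissions are studied in \cite{pham}. These results concern a fitted model with finitely many states. We know of no earlier finite sample guarantee which holds without knowledge of the number of states, the mixing time and the distance from independence, and which still removes the effect of contamination.

Several techniques are borrowed. The positivity of our weights is reflection positivity \cite{os}. Forward and backward martingales for reversible chains go back to Lyons and Zheng \cite{lz}; see \cite{npss} for discrete time. The scanning rule \eqref{qhat} is that of \cite{bates}. For $P=I$, our matrices reduce to moment matrices of the kind studied in \cite{lindsay}. The exponent $1/(4m-2)$ and the moment matching behind it are known from finite mixtures \cite{hk,wy}. Chebyshev polynomials were used for one-sided contamination of a Gaussian mean in \cite{cdrv}.

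Some limitations remain. The results are theoretical, and we report no experiments. The constants in \eqref{rk} are conservative: $r_1\approx0.02$ when $n=10^6$ and $\delta=0.05$. A variance-sensitive form of Lemma \ref{lem:reflect} would be needed at moderate sample sizes. The lower bounds concern training-conditional validity, not marginal validity alone. Finally, model \eqref{model} attributes all serial dependence to the environment. It excludes clean data which are themselves dependent, and outliers chosen after seeing the sample.

\begin{thebibliography}{99}\small
\bibitem{agn1} K. Abraham, E. Gassiat and Z. Naulet. Fundamental limits for learning hidden Markov model parameters. arXiv:2106.12936, 2021.
\bibitem{agn2} K. Abraham, E. Gassiat and Z. Naulet. Frontiers to the learning of nonparametric hidden Markov models. arXiv:2306.16293, 2023.
\bibitem{ahl} G. Alexandrovich, H. Holzmann and A. Leister. Nonparametric identification and maximum likelihood estimation for hidden Markov models. \emph{Biometrika}, 103, 2016.
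\bibitem{amr} E. Allman, C. Matias and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Statist.}, 37, 2009.
\bibitem{anderson} T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6, 1955.
\bibitem{barber} R. F. Barber, E. Cand\`es, A. Ramdas and R. Tibshirani. Conformal prediction beyond exchangeability. \emph{Ann. Statist.}, 51, 2023.
\bibitem{bashari} M. Bashari, M. Sesia and Y. Romano. Robust conformal outlier detection under contaminated reference data. \emph{ICML}, 2025.
\bibitem{bates} S. Bates, A. Angelopoulos, L. Lei, J. Malik and M. Jordan. Distribution-free, risk-controlling prediction sets. \emph{J. ACM}, 68, 2021.
\bibitem{bortolotti} T. Bortolotti et al. Noise-adaptive conformal classification with marginal coverage. arXiv:2501.18060, 2025.
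\bibitem{cdrv} A. Carpentier, S. Delattre, E. Roquain and N. Verzelen. Estimating minimum effect with outlier selection. \emph{Ann. Statist.}, 49, 2021.
\bibitem{clarkson} J. Clarkson, W. Xu, M. Cucuringu, Y. Swan and G. Reinert. Split conformal prediction under data contamination. arXiv:2407.07700, 2024.
\bibitem{cohen} Y. Cohen, J. Goldberger and T. Tirer. Efficient conformal prediction for regression models under label noise. arXiv:2509.15120, 2025.
\bibitem{einbinder} B.-S. Einbinder et al. Label noise robustness of conformal prediction. \emph{J. Mach. Learn. Res.}, 25, 2024.
\bibitem{gcr} E. Gassiat, A. Cleynen and S. Robin. Finite state space non parametric hidden Markov models are in general identifiable. arXiv:1306.4657, 2013.
\bibitem{hk} P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.}, 46, 2018.
\bibitem{huber} P. J. Huber. Robust estimation of a location parameter. \emph{Ann. Math. Statist.}, 35, 1964.
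\bibitem{kingman} J. F. C. Kingman. \emph{Regenerative Phenomena}. Wiley, 1972.
\bibitem{lindsay} B. G. Lindsay. Moment matrices: applications in mixtures. \emph{Ann. Statist.}, 17, 1989.
\bibitem{lz} T. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque}, 157--158, 1988.
\bibitem{npss} A. Naor, Y. Peres, O. Schramm and S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. \emph{Duke Math. J.}, 134, 2006.
\bibitem{oliveira} R. Oliveira, P. Orenstein, T. Ramos and J. V. Romano. Split conformal prediction and non-exchangeable data. \emph{J. Mach. Learn. Res.}, 25, 2024.
\bibitem{os} K. Osterwalder and R. Schrader. Axioms for Euclidean Green's functions. \emph{Comm. Math. Phys.}, 31, 1973.
\bibitem{penso} C. Penso, J. Goldberger and E. Fetaya. Conformal prediction of classifiers with many classes based on noisy labels. \emph{COPA}, 2025.
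\bibitem{pham} T. Pham, D. Le, A. Rinaldo and N. Ho. The statistical geometry of latent recovery in hidden Markov models. arXiv:2611.00680, 2026.
\bibitem{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22, 1994.
\bibitem{sesia} M. Sesia, Y. X. R. Wang and X. Tong. Adaptive conformal classification with noisy labels. \emph{J. R. Stat. Soc. B}, 87, 2025.
\bibitem{vovk12} V. Vovk. Conditional validity of inductive conformal predictors. \emph{ACML}, 2012.
\bibitem{vgs} V. Vovk, A. Gammerman and G. Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\bibitem{wang} C. Wang. When does trimming help conformal prediction? A retained-law diagnostic under calibration contamination. arXiv:2605.06204, 2026.
\bibitem{wy} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48, 2020.
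\bibitem{zhai} P. S. Zhai, M. Cheng and W. B. Wu. Conformal coverage of time series: validity and inference. arXiv:2609.33868, 2026.
\bibitem{zhang} X. Zhang, B. Zhang and L. He. Split conformal interval length under Huber contamination. arXiv:2610.15458, 2026.
\end{thebibliography}

\appendix
\section{Further proofs}

\subsection{Upper bounds in Theorem \ref{thm:rates}}

Let $\eta>0$ with $c+\eta<1$; otherwise the bound $F(\hat q)\le c+\eta$ is trivial. Choose $t_0$ with $F(t_0)=c+\eta$. We show that $\hat q\le t_0$ for $\eta$ of the claimed order. ``With high probability'' means with probability tending to one uniformly over $\cM_m$. The window $k$ will be deterministic and $O(\log n)$.

\paragraph{Reduction to a grid.}
For a function $f$ of $(H_i,S_i)$, the covariance at lag $l\ge1$ is $\langle\bar f,P^l\bar f\rangle$, where $\bar f$ is the centred conditional mean of $f$ given the state. Hence, for $I\subseteq\{1,\dots,n\}$,
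\begin{equation}\label{var}
\operatorname{Var}\Big(\frac1n\sum_{i\in I}f(H_i,S_i)\Big)\le\frac{2\,\E f^2}{n(1-\bar\rho)} .
\end{equation}
By Chebyshev's inequality, with high probability
\begin{equation}\label{occ}
\hat\mu_k(\cC)\ge1/3,\qquad\hat\mu_k(\cC^c)\le\varepsilon+\tau_n .
\end{equation}

Let $G=\lceil\sqrt n\rceil$ and $\cT=\{t_0\}\cup(\cT_G\cap(t_0,\infty))$. By \eqref{var} and a union bound, each open interval cut out by $\cT_G$ contains at most $n(1/G+\tau_n)$ scores, except with total probability at most $2/((1-\bar\rho)\log n)$. Apply Lemma \ref{lem:reflect} with $\ell=2\log n$ at the at most $G$ points of $\cT$, and use \eqref{bracket} between them. With high probability,
\[
\inf_{t\ge t_0}\lambda(\widehat M_k(t))\ge\min_{s\in\cT}\lambda(M_k(s;\hat\mu_k))-Ck\tau_n .
\]
Since $r_k\le Ck\tau_n$, there is an absolute constant $C_0$ such that it suffices to prove
\begin{equation}\label{goal}
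\lambda(M_k(s;\hat\mu_k))\ge C_0k\tau_n\qquad\text{for all }s\in\cT .
\end{equation}
Below, $s\in\cT$ and $\theta(h)=F_h(s)$, so that $\theta\ge c+\eta$ on $\cC$.

\paragraph{Two states.}
Take $k=1$ and $\eta=CR_n$ with $C\ge6$. Let state 1 be clean and put $g=(c-\theta(2))_+$, or $g=0$ if there is no second state. If $\varepsilon g\le\eta/6$, use $u=1$ in \eqref{rayleigh}. By \eqref{occ}, the left side of \eqref{goal} is at least $(\eta/6-\tau_n)/2$, which suffices for large $C$.

Otherwise $\eta<6\varepsilon g\le6\varepsilon$. Then the minimum in \eqref{rates} is not $\varepsilon$, so $\eta^3\ge C^3\varepsilon^2\tau_n/\rho^2$. Take $u=P\theta-(P\theta)(2)\in\cU(1,1)$. It satisfies $u(2)=0$ and $|u(1)|\ge\rho(\theta(1)-\theta(2))\ge\rho g$. The left side of \eqref{goal} is at least
\[
\frac{\eta\rho^2g^2}{6}\ge\frac{\rho^2\eta^3}{216\,\varepsilon^2}\ge\frac{C^3\tau_n}{216},
\]
which again suffices.

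\paragraph{Finitely many states.}
Take $k=m^2$ and $u=\prod_{h:\theta(h)<c}(\theta-\theta(h))$. There are at most $m-1$ factors. The function $u$ vanishes wherever $\theta<c$, and $u\ge\eta^{m-1}$ on $\cC$. Thus $\int(\theta-c)u^2d\hat\mu_k\ge\eta^{2m-1}/3$. By Lemma \ref{lem:weights}(b) and \eqref{rayleigh}, \eqref{goal} holds for $\eta=C\tau_n^{1/(2m-1)}$.

For a fixed model, there is $\kappa\in(0,1)$ such that $F(s)-F_h(s)\ge\kappa$ whenever $F_h(s)<c<F(s)$. To see this, let $q^+=\max\{t:F(t)=c\}$. Any such pair has $s>q^+$ and $F_h(q^+)<c$. By right-continuity there is $\zeta>0$ with $F_h(q^++\zeta)<c$ for all of these finitely many $h$. Then $F(s)-F_h(s)$ is at least $c-F_h(q^++\zeta)$ if $s\le q^++\zeta$, and at least $F(q^++\zeta)-c>0$ otherwise. Hence $u\ge\kappa^{m-1}$ on $\cC$, and \eqref{goal} holds for $\eta=C\tau_n$, with $C$ depending on the model. Together with Theorem \ref{thm:valid}, this proves the last assertion of Theorem \ref{thm:rates}.

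\paragraph{General state spaces.}
For $d\ge1$ define a polynomial $R$ of degree $d$ by
\[
R(\sin^2\omega)=\frac{\sin((2d+1)\omega)}{(2d+1)\sin\omega}.
\]
It has $d$ zeros in $(0,1)$ and $R(0)=1$, so $R\ge1$ on $(-\infty,0]$. Also $yR(y)^2\le(2d+1)^{-2}$ on $[0,1]$. The numerator equals $\pm T_{2d+1}(\sin\omega)$, where $T_N$ is the Chebyshev polynomial. By the three-term recurrence, the coefficients of $T_N$ have absolute sum at most $3^N$. So the coefficients of $p(x)=R(c-x)$ have absolute sum at most $18^d$. With $\eta=d^{-2}$,
\[
\int(\theta-c)p(\theta)^2d\mu\ge\frac\eta2-\frac1{2(2d+1)^2}\ge\frac3{8d^2}.
\]

By Lemma \ref{lem:weights}(c), some $u\in\cU(Kd,18^d2^{Kd})$ has $\|u-p(\theta)\|\le18^de^{-7d}$. Since $\|p(\theta)\|\le18^d$, replacing $p(\theta)$ by $u$ changes the integral by at most $3\cdot18^{2d}e^{-7d}\le3e^{-d}$. For $k=Kd$ and large $d$, \eqref{rayleigh} gives
\[
\lambda(M_k(s;\mu))\ge2^{-3Kd}18^{-2d}/(4d^2).
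\]
This is at least $n^{-1/6}$ for large $n$ if $d=\lfloor\zeta\log n\rfloor$ with a small $\zeta=\zeta(\rho)>0$.

Finally, $\|(\theta-c)aa^\top\|\le1$, so applying \eqref{var} to each entry gives
\[
\E\big\|M_k(s;\hat\mu_k)-(1-2k/n)M_k(s;\mu)\big\|^2\le\frac2{n(1-\bar\rho)}.
\]
By a union bound, this norm is at most $n^{-1/5}$ for all $s\in\cT$, except with probability $O(n^{-1/10})$. This proves \eqref{goal} with $\eta=O((\log n)^{-2})$. \qed

\subsection{Lower bounds in Theorem \ref{thm:rates}}

We use \emph{two-cell} models, in which state $h$ emits a uniform score on $[0,1]$ with probability $\theta(h)$ and a uniform score on $(1,2]$ otherwise. The state with the largest $\theta$ is declared clean, so \eqref{dom} holds. The indicators $J_i=\one\{S_i\le1\}$ are sufficient.

Suppose that models 0 and 1 in $\cM_m$ have $F(1)=c+\Delta$ and $F(1)=c-\Delta$ respectively, with $\Delta>0$. Validity gives $\P_1(q'\le1)\le1/n$. Let $\mathrm{KL}$ be the Kullback--Leibler divergence of the law of $(J_1,\dots,J_n)$ in model 0 from its law in model 1. By data processing,
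\[
\P_0(q'\le1)\log n\le\mathrm{KL}+\log2 .
\]
So if $\mathrm{KL}\le\frac14\log n$ and $n\ge16$, then $\P_0(F(q')\ge c+\Delta)\ge1/2$. Below, $\zeta>0$ is a sufficiently small constant. All chains keep their state with probability $\rho$ and otherwise redraw it from the invariant law. They are reversible, and $Pf=\rho f$ for mean-zero $f$.

\paragraph{Two states.}
One-state models with $\theta=c\pm\zeta\tau_n$ have $\mathrm{KL}\le C\zeta^2\log n$. This gives the term $\tau_n$.

For the other term, put $d=\zeta\min\{1,(\tau_n/(\rho^2\varepsilon))^{1/3}\}$ and $\bar\theta=c-3\varepsilon d/4$. Let $\theta=\bar\theta+y$, where $y$ has mean zero and takes the values
\[
\varepsilon d,\ -(1-\varepsilon)d\quad\text{in model 0},\qquad\varepsilon d/2,\ -2(1-\varepsilon)d\quad\text{in model 1}.
\]
The contaminated state has mass $\varepsilon$ and $\varepsilon/(4-3\varepsilon)\le\varepsilon$ respectively, and $\Delta=\varepsilon d/4$. In both models $y^2=\sigma^2+by$, with the same $\sigma^2=\varepsilon(1-\varepsilon)d^2$. Only $b$, the sum of the two values, differs, and $|b|\le2d$.

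Let $x_i=\E[y(H_i)\mid J_1,\dots,J_{i-1}]$, so that $\P(J_i=1\mid J_1,\dots,J_{i-1})=\bar\theta+x_i$ and $|x_i|\le2d$. Bayes' rule gives $x_1=0$ and
\[
x_{i+1}=\rho\,\Phi_b(x_i,J_i),\qquad\Phi_b(x,j)=x+\frac{\sigma^2+bx-x^2}{\bar\theta+x+j-1}.
\]
For $|x|,|b|\le2d$ the denominator is bounded away from zero. Hence $|\Phi_b(0,j)|\le C\sigma^2$, $|\partial_b\Phi_b|\le C|x|$ and $\rho|\partial_x\Phi_b|\le\bar\rho(1+Cd)\le(1+\bar\rho)/2$. Induction gives $|x_i|\le C\rho\sigma^2$. If $x_i$ and $x_i'$ are the two recursions run on the same word, then
\[
|x_{i+1}-x_{i+1}'|\le\tfrac{1+\bar\rho}2|x_i-x_i'|+C\rho^2\sigma^2d,
\]
and so $|x_i-x_i'|\le C\rho^2\varepsilon d^3$. The chain rule yields $\mathrm{KL}\le Cn\rho^4\varepsilon^2d^6\le C\zeta^6\log n$. Since $\Delta=\frac\zeta4\min\{\varepsilon,(\varepsilon^2\tau_n/\rho^2)^{1/3}\}$, the better of the two constructions proves (b) for $m=2$.

\paragraph{Matching moments.}
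Let $D\ge2$ be even, let $z_j=\cos(j\pi/D)$ for $0\le j\le D$, and let $z_*=1+\varepsilon/D^2$. Let $L_j$ be the value at $z_*$ of the $j$th Lagrange basis polynomial for the nodes $z_0,\dots,z_D$. Then $L_j$ has sign $(-1)^j$, $L_0\ge1$ and $\sum_jL_j=1$. As $T_D(z_j)=(-1)^j$,
\[
\sum_j|L_j|=T_D(z_*)\le\cosh\sqrt{2\varepsilon}\le1+2\varepsilon .
\]
Hence $Z=\sum_{j\text{ even}}L_j\le1+\varepsilon$. Define probability measures
\[
\nu_0=\frac1Z\Big(\delta_{z_*}+\sum_{j\text{ odd}}|L_j|\delta_{z_j}\Big),\qquad\nu_1=\frac1Z\sum_{j\text{ even}}L_j\delta_{z_j}.
\]
By Lagrange interpolation their moments agree up to order $D$. Each has $D/2+1$ atoms, and their largest atoms, $z_*$ and $1$, have mass at least $1/Z\ge1-\varepsilon$.

Use $\nu_0$ and $\nu_1$ as invariant laws, with $\theta(z)=c+\eta(z-(1+z_*)/2)$ for a small $\eta>0$. Then $|\theta-c|\le3\eta$ and $\Delta=\eta\varepsilon/(2D^2)$. The redrawing times have the same law in both models. Given these times, the sample splits into independent blocks. A block of length $l$ has law $\int\mathrm{Bernoulli}(\theta(z))^{\otimes l}\,\nu_e(dz)$ in model $e$, and the two laws coincide if $l\le D$.

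\paragraph{General state spaces.}
Take $\eta=\zeta$, and let $D$ be the smallest even integer exceeding $2\log n/\log(1/\rho)$. A block longer than $D$ occurs with probability at most $n\rho^D\le1/n$. So the two laws of the sample are within total variation distance $1/n$, and $\P_0(q'\le1)\le2/n$. Here $\Delta$ is of order $(\log n)^{-2}$.

\paragraph{Finitely many states.}
Take $D=2m-2$ and $\eta=\zeta\tau_n^{1/(2m-1)}$. Put $v=c(1-c)$ and $b=3\eta/v$. With respect to $\mathrm{Bernoulli}(c)^{\otimes l}$, the law $\mathrm{Bernoulli}(\theta)^{\otimes l}$ has density
\[
\prod_{i\le l}\Big(1+\frac{\theta-c}{\sqrt v}\,\chi_i\Big)\ge(1-b)^l,\qquad\chi_i=\frac{J_i-c}{\sqrt v}.
\]
Products of distinct $\chi_i$ are orthonormal under the reference law. In the difference of the two block densities, the products of at most $D$ factors cancel. So the $\chi^2$ divergence of the two block laws is at most
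\[
\frac4{(1-b)^l}\sum_{j>D}\binom ljb^{2j}\le4(lb^2)^{D+1}\Big(\frac{1+b^2}{1-b}\Big)^l\le4(lb^2)^{D+1}\rho^{-l/2}
\]
for small $b$. This also bounds their Kullback--Leibler divergence. Revealing the redrawing times can only increase $\mathrm{KL}$, and the expected number of blocks of length $l$ is at most $n\rho^{l-1}$. Summing over $l$ gives $\mathrm{KL}\le Cn\eta^{4m-2}=C\zeta^{4m-2}\log n$. Since $\Delta$ is a constant multiple of $\eta$, this proves (b). \qed

\subsection{Proof of Proposition \ref{prop:irrev}}

Put $p_l=\P(H_l=1\mid H_0=1)=1-\varepsilon+\varepsilon\rho^l$. The set of clean times contains given times $i_0<\dots<i_r$ with probability $(1-\varepsilon)\prod_{j=1}^rp_{i_j-i_{j-1}}$. Let $s=p_1^2/p_2$, so that
\[
1-s=\varepsilon(1-\varepsilon)(1-\rho)^2/p_2\ge\varepsilon(1-\varepsilon)(1-\rho)^2 .
\]

Define $p_0'=1$ and $p_l'=p_l/s$ for $l\ge1$. This sequence lies in $(0,1]$, because $p_1'=p_2/p_1$. It is log-convex, because $(p_l)$ is log-convex and $(p_1')^2=p_2'$. By Kaluza's theorem (see \cite[Chapter 1]{kingman}), a log-convex sequence in $(0,1]$ which starts at 1 is the renewal sequence of a renewal process. Its limit $(1-\varepsilon)/s$ is positive, so by the renewal theorem this process has a stationary version with that intensity. Keep each renewal independently with probability $s$. The resulting random set has the inclusion probabilities computed above, and so has the law of the set of clean times.

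Take as a new environment the time since the last renewal, which is a stationary Markov chain. Let state 0 emit $F'=sF+(1-s)F_2$, and let all other states emit $F_2\le F'$. The law of the scores is unchanged, and \eqref{dom} holds with clean cdf $F'$. Therefore $F'(q')\ge1-\alpha$ with probability at least $1-\delta$. Since $F=F'+(1-s)(F-F_2)$, the claim follows. \qed

\subsection{Proof of Theorem \ref{thm:huber}(d)}

We construct two reversible two-cell models with the same law of the scores.

Let $(x_h)$ be finitely many vectors in $\R^2$ with non-zero first coordinates and $\sum_hx_hx_h^\top=I$. Put $\mu_h=x_{h,1}^2$ and $v_h=x_{h,2}/x_{h,1}$. Then $\sum\mu_h=1$, $\sum\mu_hv_h=0$ and $\sum\mu_hv_h^2=1$. For small $\rho>0$,
\[
P(h,h')=\mu_{h'}(1+\rho v_hv_{h'})
\]
is a positive transition matrix, reversible with respect to $\mu$, whose non-zero eigenvalues are $1$ and $\rho$. Let state $h$ emit the upper cell with probability $b_h$. Put
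\[
N_0=\sum_hb_hx_hx_h^\top,\qquad N_1=I-N_0,\qquad\Lambda=\operatorname{diag}(1,\rho).
\]
A path $h_1,\dots,h_n$ has probability $x_{h_1,1}\,x_{h_n,1}\prod_{i<n}x_{h_i}^\top\Lambda x_{h_{i+1}}$. Summing over paths, the word $j_1,\dots,j_n$ has probability $(N_{j_1}\Lambda N_{j_2}\Lambda\cdots\Lambda N_{j_n})_{11}$. So the law of the scores depends only on $\rho$ and $N_0$.

Let $\beta$ and $\bar\beta$ be as in the proof of (b). Choose $\beta'\in(0,\bar\beta)$ with $\gamma''=\cos^2(\beta+\beta')<\gamma'$, and then $s<1$ with $s\cos^2\beta'>1-\bar\varepsilon$.

The first model has the orthonormal vectors $e_1=(\cos\beta,\sin\beta)^\top$ and $e_2=(\sin\beta,-\cos\beta)^\top$, with upper-cell probabilities $\gamma'\alpha$ and $1-s$. Take $\alpha$ so small that $\gamma'\alpha<1-s$ and $\alpha<s$. The first state is clean and has mass $1-\varepsilon$. This model satisfies the assumptions of (b). It has $F(1)=1-\gamma'\alpha$ and $N_0=\gamma'\alpha\,e_1e_1^\top+(1-s)e_2e_2^\top$.

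For the second model let $x_0=\sqrt s\,(\cos\beta',-\sin\beta')^\top$ and $b_0=\alpha/s$. For small $\alpha$,
\[
b_0\,x_0^\top N_0^{-1}x_0=\frac{\gamma''}{\gamma'}+\frac{\alpha(1-\gamma'')}{1-s}<1,
\]
so $N_0-b_0x_0x_0^\top$ is positive definite. The matrix $N_1-(1-b_0)x_0x_0^\top$ is also positive definite, since $N_1\succeq sI$ and $\|x_0\|_2^2=s$. Write these two matrices as $x_1x_1^\top+x_2x_2^\top$ and $x_3x_3^\top+x_4x_4^\top$. Multiplying a square root on the right by a generic rotation makes all first coordinates non-zero. Put $b_1=b_2=1$ and $b_3=b_4=0$. The five vectors satisfy $\sum_hx_hx_h^\top=I$ and give the same $N_0$ as the first model. Use the same small $\rho>0$ in both models.

In the second model regard state 0 as clean. Its mass is $s\cos^2\beta'>1-\bar\varepsilon$, and its cdf at 1 equals $1-\alpha/s<1-\alpha$. By \eqref{budget} and the ergodic theorem, every $\bar\varepsilon$-valid threshold has $\P(q'\le1)\to0$. The scores have the same law in the first model, where $q'>1$ implies $F(q')\ge1-\gamma'\alpha$. \qed

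\end{document}
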